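# Choiceless Computation and Linear Algebra are Incomplete Beyond the Simple Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest eigenvalue multiplicity of a graph defines an expressivity hierarchy for spectral Graph Neural Networks (GNNs). Isomorphism is decidable in polynomial time on every level, but the known complete methods break symmetry. We ask how far a model can get without doing so. We study higher-order spectral networks with linear algebra over every prime field, and Choiceless Polynomial Time with counting (CPT). For graphs with integer weights, the threshold is the same for both models: they are complete on simple spectra and incomplete at multiplicity two. There, the networks need order $\Omega(n^{1/8})$ and choiceless programs need cost $2^{\Omega(n^{1/3})}$. We then show that the two mechanisms together need cost $2^{\Omega(m)}$ on graphs of multiplicity $m$ and size polynomial in $m$. Consequently, CPT extended by rank operators, or by all linear-algebraic operators, does not capture polynomial time.

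## 1 Introduction

Hordan, Bechler-Speicher, Lifshitz and Dym [1] proposed measuring a spectral GNN by the eigenvalue multiplicities on which it is complete. Each level of this hierarchy has a polynomial-time isomorphism test [2], so completeness seems a realistic target. They showed that the Eigenspace Projection GNN (EPNN) [3] and their stronger equiEPNN already fail on the first level. They asked for complete models on that level and the higher ones.

Hordan, Dym and Seppelt [4] showed that no fixed order of the Weisfeiler–Leman (WL) test suffices on the first level. They obtained completeness there by a canonicalization, PRiSM, which starts from arbitrary eigenvector signs and solves linear equations over $\mathbb F_2$. Its extension to repeated eigenvalues is heuristic.

Is such symmetry breaking necessary? There are two established ways to go beyond WL while keeping every intermediate step equivariant. One adds exact linear algebra. The other lets the computation build its own objects, such as subgraphs and nested clusters, but never pick an arbitrary element of a set. These mechanisms also underlie the two standard attempts at a logic for polynomial time, rank logic and CPT. We locate both in the multiplicity hierarchy.

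Our contributions are:

1. Spectral networks with arbitrary linear-algebraic layers are incomplete at multiplicity two, even at order $\Omega(n^{1/8})$ (Theorem 1).
2. Choiceless programs need cost $2^{\Omega(n^{1/3})}$ at multiplicity two (Theorem 2).
3. Both models are complete on simple spectrum graphs, so both thresholds are exact (Theorem 3).
4. Choiceless programs with linear algebra need cost $2^{\Omega(m)}$ at multiplicity $m$. Hence they do not capture polynomial time (Theorem 4 and Corollary 2).

## 2 Related work

### 2.1 The multiplicity hierarchy

Babai, Grigoryev and Mount [2] test isomorphism at multiplicity $m$ in time $n^{O(m)}$. Evdokimov and Ponomarenko [5] made the exponent of $n$ independent of $m$. Both algorithms choose generators of permutation groups. The lower bounds in [1, 4] concern particular networks and the WL test on simple spectra. Maehara [6] studies which homomorphism counts are complete on that level.

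### 2.2 Linear-algebraic refinement

Our networks are a spectral form of the invertible-map test of Dawar and Holm [7]. Lichter [8] separated rank logic from polynomial time using Cai–Fürer–Immerman (CFI) graphs [9] over $\mathbb Z/2^i$. Dawar, Grädel and Lichter [10] extended this to all linear-algebraic operators, building on the coprime case in [11].

We use Lichter's idea of summing local isomorphisms to obtain a similarity matrix. We take the coefficients from a pigeonhole design of Beame and Riis [12]. This gives counterexamples of size polynomial in the order, which is what lets us treat choiceless programs at the same time.

### 2.3 Choiceless computation

CPT is due to Blass, Gurevich and Shelah [13] and is equivalent to Deep Weisfeiler Leman [14]. It distinguishes CFI graphs over ordered base graphs [15] and solves cyclic linear systems [16]. Our Lemma 2 is a version of the support method of [13, 15].

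We claim no priority for separating plain CPT from polynomial time, or for deriving small supports from commutators. We attribute both, from memory, to a 2026 preprint [17] that we could not consult. Nothing below relies on it. We know of no earlier lower bound for CPT combined with rank operators over all primes.

## 3 Problem statement

### 3.1 Spectral decomposition

As in [4], a *graph* is a symmetric matrix $A$ of nonnegative integers, indexed by a set $\Omega$ of $n$ vertices. Weights are written in binary. Write $A=\sum_j\lambda_jP_j$, with distinct eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenprojections $P_j$. The *multiplicity* of $A$ is $\max_j\operatorname{rank}P_j$.

If the spectrum is simple and $V_u$ is the row of $u$ in an orthogonal eigenvector matrix, then $(P_j(u,v))_j$ is the entrywise product $V_u\odot V_v$. EPNN is color refinement with these edge colors, starting from the vertex colors $V_u\odot V_u$.

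A model is *complete* on a class if it separates every two non-isomorphic graphs in the class.

### 3.2 EPNN with linear algebra

**Definition 1 (Similar colorings).** For a coloring $\kappa$ of $I\times I$, let $R_c$ be the indicator matrix of color $c$. Colorings $\kappa$ of $I\times I$ and $\kappa'$ of $I'\times I'$ are *similar over a field* if one invertible matrix $M$ over that field satisfies $MR_c=R'_cM$ for all $c$. They have the same *type* if they are similar over $\mathbb Q$ and over every $\mathbb F_p$.

The type determines the rank and characteristic polynomial of every matrix $\sum_c a_cR_c$.

For $k\ge2$, the network *$k$-LinEPNN* keeps a state for each $\bar u\in\Omega^k$. The initial state lists the eigenvalues and all $P_j(u_a,u_b)$. The update is

$$h^{(t+1)}_{\bar u}=\mathrm{UPDATE}_t\Big(h^{(t)}_{\bar u},\ \{\!\{(h^{(t)}_{\bar u[1\to v]},\dots,h^{(t)}_{\bar u[k\to v]}):v\in\Omega\}\!\},\ \big(\operatorname{type}\kappa_{\bar a,\bar b}\big)_{\bar a,\bar b}\Big).$$

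Here $\bar a,\bar b$ range over disjoint lists of positions of a common length $r\geq1$. The coloring $\kappa_{\bar a,\bar b}$ of $\Omega^r\times\Omega^r$ is

$$\kappa_{\bar a,\bar b}(\bar v,\bar v')=h^{(t)}_{\bar u[\bar a\to\bar v,\ \bar b\to\bar v']}.$$

The output is a function of the multiset of final states. The depth and all functions are arbitrary.

Without the last argument, this is folklore $k$-WL with spectral initial colors. Order two contains EPNN. It also contains equiEPNN: store its equivariant feature $v_u$ as the pair feature $v_u\odot V_l$, and use $v_u\odot v_{u'}=\sum_l(v_u\odot V_l)\odot(v_{u'}\odot V_l)$.

### 3.3 Choiceless programs

An *object* is a vertex or a finite set of objects. It is *pure* if no vertex occurs in it at any depth. Numbers, truth values and strings are pure objects.

*Terms* are built from variables, $\emptyset$ and $\Omega$. The operations are pairing, union, extraction of the element of a singleton, cardinality, weight lookup, the tests $=$ and $\in$, Boolean connectives, and comprehension

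$$\{t_1(Y):Y\in t_2,\ t_3(Y)\text{ true}\}.$$

An operation returns $\emptyset$ on unsuitable arguments.

**Definition 2 (Choiceless programs).** A program iterates a step term, starting from $\emptyset$, until a halting term is true. It then outputs the pure value of an output term. Its *cost* is the number of steps plus the number of objects occurring, at any depth, in the values of evaluated subterms. CPT consists of the programs whose cost is polynomial in the input length.

A *linear-algebra gate* is an additional term

$$f\big[\,t_1(Y,Y'):Y,Y'\in t_2\,\big].$$

It colors $t_2\times t_2$ by the values of $t_1$, replacing impure values by $\emptyset$. It returns a pure object that depends only on the type of this coloring. The function $f$ need not be computable.

Gates include rank, determinant and solvability over prime fields, and the prime may depend on the input. A gate *avoids characteristic two* if it depends only on the similarity classes over prime fields other than $\mathbb F_2$.

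A sequence of pairs *needs cost* $2^{\Omega(N)}$ if every program separating the pairs has that cost on at least one graph of each pair. The constant in the exponent may depend on the program.

## 4 On the limits of symmetry-preserving models

We first construct the counterexamples and prove incompleteness at multiplicity two. We then prove completeness on simple spectra, and finally combine the two models.

### 4.1 The counterexamples

Fix $N\ge12$ and a power of two $q\geq 2$, and put $Z=\mathbb Z/q$. The letters $\sigma,\tau,Q$ denote subsets of $[N]$ of sizes $2,3,4$. Put $[\rho':\rho]=(-1)^i$ if deleting the $i$-th smallest element of $\rho'$ gives $\rho$, and put $[\rho':\rho]=0$ if $\rho\not\subset\rho'$. These simplicial signs satisfy

$$\sum_{\rho'}[\rho'':\rho'][\rho':\rho]=0.\tag{1}$$

**The base graph.** The directed graph $\Gamma$ has a node for each triple $\tau$ and each *flag* $(\sigma,\tau)$ with $\sigma\subset\tau$. A *spoke* goes from $(\sigma,\tau)$ to $\tau$. For each $\sigma$, a path of *rails* runs through the flags $(\sigma,\cdot)$. The set $E(v)$ of edges at a node $v$ has size at most three.

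For a $Z$-valued flow $z$, let $\partial z(v)$ be its outflow minus its inflow at $v$. Given a *charge* $\beta(v)\in Z$ at every node, put

$$C_v=\{z\in Z^{E(v)}:\partial z(v)=\beta(v)\}.$$

**The linear graph $A_\beta$.** Its vertex classes are the sets $C_v$. For each edge $e=vv'$, link $z\in C_v$ to $z'\in C_{v'}$ when $z_e=z'_e$. This is a CFI graph over $Z$.

**The bilinear graph $B_\beta$.** Its classes are the sets $Z\times C_v$ and, for each triple, a *check class*

$$D_\tau=\Big\{(r_\sigma)_{\sigma\subset\tau}\in Z^3:\sum_\sigma[\tau:\sigma]r_\sigma=0\Big\}.$$

There are three kinds of links.

- Along a rail $e$, link $(s,z)$ to $(s',z')$ when $s=s'$ and $z_e=z'_e$.
- Along the spoke $e$ from $(\sigma,\tau)$ to $\tau$, link $(s,z)$ to $(t,z')$ when $z_e-z'_e=[\tau:\sigma]\,st$.
- Link $(s,z)$ in the class of $(\sigma,\tau)$ to $r\in D_\tau$ when $r_\sigma=s$.

Links have weight one, and all other weights between classes are zero. Inside a class, the weight depends only on $z-z'$, or on $r-r'$ in a check class. Inside $Z\times C_v$ it is zero unless the first coordinates agree.

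**Proposition 1.** *The weights inside classes can be chosen independently of $\beta$, with $n^{O(1)}$ bits, so that:*

1. *$A_\beta$ has $\Theta(N^3q^2)$ vertices and multiplicity at most $2$.*
2. *$B_\beta$ has $\Theta(N^3q^3)$ vertices and multiplicity at most $2q$. For $q=2$ its multiplicity is at most $2$.*
3. *A single polynomial-time, isomorphism-invariant property holds for all $A_0,B_0$ and fails for all $A_\beta,B_\beta$ with $\sum_v\beta(v)\ne0$.*

Full proofs of all results are in the Appendix.

### 4.2 Both models are incomplete at multiplicity two

**Theorem 1 (Incompleteness of LinEPNN).** *For every $k\geq2$ there are non-isomorphic graphs of multiplicity at most two, on $O(k^8)$ vertices, that $k$-LinEPNN cannot separate at any depth.*

*Proof Idea.* The graphs $A_0$ and $A_\beta$ are isomorphic near any small subset of $[N]$. For a suitable $\beta$ of total charge $q/2$, a pigeonhole design gives these local isomorphisms consistent weights in $\mathbb F_2$. Their weighted sum intertwines all color matrices. It is invertible because a sum of an odd number of elements of an abelian $2$-group is a unit over $\mathbb F_2$. Other fields are handled one character at a time.

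**Theorem 2 (Incompleteness of CPT).** *There are pairs of non-isomorphic graphs of multiplicity at most two, on $\Theta(N^3)$ vertices, that need cost $2^{\Omega(N)}$. This holds even with linear-algebra gates that avoid characteristic two.*

*Proof Idea.* Take $B_0$ and $B_\beta$ with $q=2$. Every circulation of $\Gamma$ acts as a product of commutators of automorphisms. This forces an object with an orbit of size at most $2^r$ to be fixed by all circulations avoiding some $16r$ points of $[N]$. Local isomorphisms carry such objects from one graph to the other and commute with every instruction.

### 4.3 When are the models complete?

**Theorem 3 (Completeness on simple spectra).** *On graphs with a simple spectrum:*

1. *$2$-LinEPNN is complete, and it needs only similarity over $\mathbb F_2$.*
2. *A CPT program without gates outputs a canonical ordered copy of its input.*

*Proof Idea.* As observed in [4], the sign patterns in a stable EPNN class form an affine space over $\mathbb F_2$. A similarity matrix sends each vertex to an odd set of vertices. The affine sum of this set is a single vertex, and this defines an isomorphism. For the second statement, we express canonization through cyclic linear systems.

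**Corollary 1 (The exact threshold).** *On graphs of multiplicity at most $m$, for fixed $m\ge1$, the following are equivalent:*

1. *$m=1$.*
2. *$k$-LinEPNN is complete for some $k$.*
3. *Some CPT program is complete.*
4. *CPT decides every polynomial-time isomorphism-invariant property.*

*Proof.* For $m=1$, apply Theorem 3 and note that CPT can run any polynomial-time algorithm on an ordered copy. For $m\ge2$, apply Theorems 1 and 2 and Proposition 1(3). ∎

### 4.4 Incompleteness of the combined model

Theorems 1 and 2 use different graphs, so each mechanism might cover the failures of the other. At higher multiplicity, one family defeats both together.

**Theorem 4 (Incompleteness of CPT with linear algebra).** *For every power of two $m\geq16$ there is a pair $B_0,B_\beta$ of non-isomorphic graphs of multiplicity at most $m$, on $O(m^9)$ vertices. These pairs need cost $2^{\Omega(m)}$ even with arbitrary linear-algebra gates.*

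**Corollary 2.** *CPT with counting and all linear-algebra gates does not capture polynomial time on finite structures. In particular, CPT with rank operators does not.*

*Proof.* The inputs in Theorem 4 have length $m^{O(1)}$, and the property in Proposition 1(3) separates them. That property depends only on two binary relations, "same class" and "linked". A CPT program computes both from the weights. So the property is also undefinable on structures with these two relations. ∎

## 5 Future Work

We have not determined whether the combined model is complete at each fixed multiplicity $m\ge2$, since Theorem 4 needs $m$ to grow. Our counterexamples are weighted, as are those in [1, 4], and we leave unweighted examples of multiplicity two open.

The lower bounds do not cover models that use random features, a vertex order or an arbitrary eigenbasis. Also, linear equations over $\mathbb Z$ separate all our pairs. It would be useful to know whether layers solving such equations give a complete symmetry-preserving model on every level.

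## References

[1] S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. NeurIPS 2025. arXiv:2506.05530.

[2] L. Babai, D. Grigoryev, D. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC 1982.

[3] B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. ICML 2024.

[4] S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446.

[5] S. Evdokimov, I. Ponomarenko. Isomorphism of coloured graphs with slowly increasing multiplicity of Jordan blocks. Combinatorica 19, 1999.

[6] T. Maehara. Distinguishing graphs with simple spectrum by homomorphism counts. arXiv:2610.09042.

[7] A. Dawar, B. Holm. Pebble games with algebraic rules. ICALP 2012.

[8] M. Lichter. Separating rank logic from polynomial time. J. ACM 70, 2023.

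[9] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[10] A. Dawar, E. Grädel, M. Lichter. Limitations of the invertible-map equivalences. J. Logic Comput. 33, 2023.

[11] A. Dawar, E. Grädel, W. Pakusa. Approximations of isomorphism and logics with linear-algebraic operators. ICALP 2019.

[12] P. Beame, S. Riis. More on the relative strength of counting principles. In *Proof Complexity and Feasible Arithmetics*, AMS, 1998.

[13] A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. Ann. Pure Appl. Logic 100, 1999.

[14] M. Grohe, P. Schweitzer, D. Wiebking. Deep Weisfeiler Leman. SODA 2021.

[15] A. Dawar, D. Richerby, B. Rossman. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. Ann. Pure Appl. Logic 152, 2008.

[16] F. Abu Zaid, E. Grädel, M. Grohe, W. Pakusa. Choiceless polynomial time on structures with small Abelian colour classes. MFCS 2014.

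[17] OpenAI. Preprint separating choiceless polynomial time with counting from polynomial time, 2026. Cited from memory, unverified.

[18] C. Berkholz, M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. SODA 2017.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

**Multiplicity.** Each $C_v$ or $D_\tau$ is a coset of an abelian group $D$ of order at most $q^2$. For an even function $F$ on $D$, the matrix $F(z-z')$ has eigenvalues $\sum_gF(g)\chi(g)$, one for each character $\chi$.

Two of these linear forms in $F$ coincide only if the characters are equal or conjugate. The product of the remaining differences is a nonzero polynomial of degree less than $q^4$. It is therefore nonzero at some $F$ with values in $\{0,\dots,q^4\}$. The resulting matrix has multiplicity at most two. It has a simple spectrum when $q=2$, since all characters are then real. On $Z\times C_v$ we take $q$ copies of it.

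Add distinct multiples of $3q^6$ to the diagonals of the different classes. They now have disjoint spectra and different diagonal entries. The resulting block-diagonal matrix satisfies the claimed multiplicity bounds.

By the root separation bound for integer polynomials, its distinct eigenvalues are at least $2^{-n^{O(1)}}$ apart. Multiply it by an integer with $n^{O(1)}$ bits so that these gaps exceed $2n$. The matrix of links has norm at most $n$. By Weyl's inequality, adding it does not increase the largest multiplicity.

**Separation.** We use an integer relaxation of the kind studied in [18]. In any graph, group the vertices into classes by diagonal entry, and call two vertices in different classes linked if their weight is nonzero. A *selection* on a set of classes picks one vertex from each. Two picked vertices must be linked whenever there is any link between their classes.

The property is that one can assign integers to the selections on all sets of at most five classes, with total one on each set and with consistent marginals. This is a linear Diophantine system of polynomial size, so it is decidable in polynomial time. For $\beta=0$, put all the weight on the all-zero selections.

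Suppose a solution exists for $B_\beta$. It defines a linear expectation $\mathbb E$, with values in $Z$, for functions of at most five classes. Sum the identities $\mathbb E\,\partial z(v)=\beta(v)$ over all nodes. The rails cancel, and the spokes give

$$\sum_v\beta(v)=\sum_\tau\mathbb E\Big[t_\tau\sum_{\sigma\subset\tau}[\tau:\sigma]\,s_{(\sigma,\tau)}\Big].$$

Each bracket vanishes on every selection of the classes of $\tau$, its three flags and $D_\tau$. Thus $\sum_v\beta(v)=0$. For $A_\beta$, the spokes cancel as well. ∎

### A.2 Local isomorphisms

Sections A.2 and A.3 apply to either pair, $(A_0,A_\beta)$ or $(B_0,B_\beta)$. Primes refer to the second graph.

The *footprint* of a node $\tau$ is $\tau$, and that of $(\sigma,\tau)$ is $\sigma$. For $T\subseteq[N]$, a node is *pinned* if its footprint meets $T$. Let $E_T$ be the set of edges with a pinned end. If $|T|\le N-3$, the unpinned nodes induce a nonempty connected graph. Indeed, contracting its rails gives the incidence graph of pairs and triples in $[N]\setminus T$.

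Let $K$ be the group of circulations, that is, flows $g$ with $\partial g=0$. It acts on both graphs by the automorphisms $z\mapsto z+g|_{E(v)}$, fixing all other coordinates. Define

$$K_T=\{g\in K:g|_{E_T}=0\},\qquad \Phi_T=\{x\in Z^{E_T}:\partial x(v)=\beta(v)\text{ for all pinned }v\}.$$

**Lemma 1.** *Let $T\subseteq U$ and $|U|\le N-3$. Then $\Phi_U$ is nonempty and $K$ acts transitively on it by addition. Every $x\in\Phi_T$ extends to $\Phi_U$, and any two extensions differ by an element of $K_T$.*

*Proof.* On a connected graph, every function of total zero is a divergence. So some flow has divergence $\beta$ everywhere except possibly at one unpinned node. This gives an element of $\Phi_U$.

Extend the difference of two elements of $\Phi_U$ by zero. Its divergence has total zero and vanishes on pinned nodes. A flow on the unpinned subgraph corrects it to a circulation, proving transitivity. The last assertions follow from transitivity on $\Phi_T$ and $\Phi_U$. ∎

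Call $T$ *small* if $|T|\le N/2$, and fix $1\le w\le N/6$. A set $S$ *supports* an object if $K_S$ fixes that object. An object is *local* if it and all objects occurring in it have supports of size at most $w$.

For local $Y$, let $S_Y$ be its first such support in a fixed ordering of the subsets of $[N]$. Since $K$ is abelian, $S_{gY}=S_Y$ for $g\in K$. Let $\mathcal H_T$ and $\mathcal H'_T$ be the local objects supported by $T$ in the two graphs.

**Lemma 2 (Transport).** *For every small $T$ and $x\in\Phi_T$ there is a bijection $X\mapsto xX$ from $\mathcal H_T$ to $\mathcal H'_T$ with these properties.*

1. *$x(gX)=g(xX)=(x+g)X$ for $g\in K$.*
2. *If $y$ extends $x$ to a small set, then $yX=xX$.*
3. *Let $X$ be a set. For each $S$ with $|S|\le w$, choose any extension of $x$ to $T\cup S$, and let $x_S\in\Phi_S$ be its restriction. Then $Y\mapsto x_{S_Y}Y$ is a bijection from $X$ to $xX$ that preserves $S_Y$.*
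4. *Vertices go to vertices, weights are preserved, and pure objects are fixed.*

*Proof.* We use induction on the nesting depth. We construct the reverse maps for $-x$ at the same time.

Check vertices are sent to themselves. For a vertex $X$ over a node $v$, extend $x$ to some $y$ that also pins $v$, and add $y|_{E(v)}$ to the $z$-coordinate of $X$. Any two choices can be extended to a common domain, where they differ by an element of $K_T$. This element fixes $X$, so it vanishes on $E(v)$. The map is therefore well defined. Properties 1 and 2 are immediate, and $-x$ gives the inverse. To compare the weight of two vertices, use one extension pinning their nodes. Translation by a common flow preserves all defining conditions.

For a set $X$, define $xX$ as the image in property 3. Changing the choice for $S$ adds some $g\in K_T$ to $x_S$. This $g$ permutes $\{Y\in X:S_Y=S\}$. By property 1 for these elements, the image is unchanged.

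Property 1 for $X$ follows by using the choices $x_S+g$ for $x+g$. It shows that every support of $X$ supports $xX$, so $xX\in\mathcal H'_T$. Property 2 follows by making the choices for $x$ through extensions of $y$.

By induction, each map on elements is injective and commutes with $K$. It therefore preserves stabilizers, and hence $S_Y$. The choices $-x_S$ now invert the construction element by element. Finally, pure objects are fixed by induction from property 3. ∎

### A.3 Transport preserves linear algebra

A *design of depth $d$* is a family of functions $\mu_T:\Phi_T\to\mathbb F_2$, for $|T|\le d$, such that $\mu_\emptyset=1$ and

$$\mu_T(x)=\sum_{y\in\Phi_U,\ y\text{ extends }x}\mu_U(y)\qquad(T\subseteq U,\ |U|\le d).\tag{2}$$

**Lemma 3 (Similarity).** *Let $|T|+3w\le d\le N/2$, let $x\in\Phi_T$, and let $I\in\mathcal H_T$ be a set. Let $\kappa,\kappa'$ color $I\times I$ and $xI\times xI$. Assume that*

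$$\kappa'(yY_1,yY_2)=\kappa(Y_1,Y_2)$$

*whenever $y$ extends $x$ to $T\cup S_{Y_1}\cup S_{Y_2}$. Then the colorings are similar over every prime field other than $\mathbb F_2$. If a design of depth $d$ exists, they are also similar over $\mathbb F_2$.*

*Proof.* Partition $I$ into blocks $I_S=\{Y\in I:S_Y=S\}$, and partition $xI$ into blocks $I'_S$ in the same way. An extension $y$ of $x$ to a small set containing $T\cup S$ gives a bijection $I_S\to I'_S$. Write $\Pi_S(y)$ for its matrix. By Lemma 2,

$$\Pi_S(y+g)=\Pi_S(y)\,g=g\,\Pi_S(y)\qquad(g\in K_T).\tag{3}$$

Let $R,R'$ be the matrices of one color. For every extension $y$ to $T\cup S_1\cup S_2$, the hypothesis says

$$\Pi_{S_1}(y)R_{S_1,S_2}=R'_{S_1,S_2}\Pi_{S_2}(y).\tag{4}$$

*Characteristic two.* The values of $\mu_T$ sum to one, so $\mu_T(x_0)=1$ for some $x_0$. Translating the whole design by an element of $K$, we may assume $x_0=x$. Put

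$$M_S=\sum_{y\in\Phi_{T\cup S},\ y\text{ extends }x}\mu_{T\cup S}(y)\,\Pi_S(y),\qquad M=\bigoplus_SM_S.$$

Multiply (4) by $\mu_{T\cup S_1\cup S_2}(y)$ and sum over the extensions of $x$. By (2), this gives $MR=R'M$.

Since $\mu_T(x)=1$, the sum defining $M_S$ has an odd number of nonzero terms. By (3),

$$M_S=\Pi_S(y_0)(g_1+\dots+g_b)$$

with $b$ odd and $g_i\in K_T$. The $g_i$ commute and have order dividing $q$. Hence $(\sum_i g_i)^q=\sum_i g_i^q=1$ over $\mathbb F_2$, and $M$ is invertible.

*Other characteristics.* Simultaneous similarity descends from field extensions by the Noether–Deuring theorem, so we may work over an algebraically closed field $\mathbb F$. Each $\mathbb F^{I_S}$ splits into character spaces of the abelian $2$-group $K_T$. By (3) and (4), $R$ commutes with $K_T$, so it preserves characters.

For each character $\chi$ that occurs, choose a block $I_{S_\chi}$ in which it occurs. Then $\chi$ is trivial on $K_{T\cup S_\chi}$. Fix an extension $y_\chi$ of $x$ to $T\cup S_\chi$.

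On the $\chi$-space of $\mathbb F^{I_S}$, define $M$ to be $\Pi_S(y)$ for any extension $y$ of $y_\chi$. By Lemma 1 and (3), this is independent of $y$ and is an isomorphism onto the $\chi$-space of $\mathbb F^{I'_S}$. Applying (4) with an extension of $y_\chi$ to $T\cup S_\chi\cup S_1\cup S_2$ gives $MR=R'M$. ∎

**Lemma 4 (Simulation).** *Suppose the terms of a program have syntax trees of depth at most $D$, counting leaves as depth one, and $3wD\le d\le N/2$. Suppose its gates avoid characteristic two, or a design of depth $d$ exists. If both runs produce only local objects, their outputs agree.*

*Proof.* We show by induction on a term $t$ that

$$x\big(t(\bar X)\big)=t(x\bar X).\tag{5}$$

Here $|T|+3w\cdot\operatorname{depth}(t)\le d$, $x\in\Phi_T$, the arguments $\bar X$ lie in $\mathcal H_T$, and both evaluations produce only local objects. The left side is defined because evaluation commutes with automorphisms, so $K_T$ fixes $t(\bar X)$.

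Lemma 2 gives (5) directly for constants, pairing, singleton extraction, cardinality, weights, tests and connectives.

For a union, let $W\in Y\in X$. Any extension of $x$ to $T\cup S_W$ extends further to some $y$ on $T\cup S_W\cup S_Y$. Then $yW\in yY\in xX$. This proves $x(\bigcup X)\subseteq\bigcup xX$. The same argument for $-x$ gives equality.

For a comprehension, let $W=t_1(Y)$, where $Y\in t_2$ and $t_3(Y)$ is true. Extend in the same way. By induction, in the second graph $yY\in t_2$, the test $t_3(yY)$ is true, and $yW=t_1(yY)$. This gives one inclusion in (5), and $-x$ gives the other.

For a gate, the induction hypothesis for $t_1$ and $t_2$ is the hypothesis of Lemma 3. So the gate returns the same pure value in both graphs.

Now apply (5) with $T=\emptyset$ at each step. The states correspond, the runs halt together, and the outputs agree. ∎

### A.4 Construction of the design

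The next lemma is due to Beame and Riis [12]. We include a proof.

**Lemma 5.** *For $\ell\ge0$, put $d=2^\ell-1$. There is a complete bipartite graph on $4^\ell$ vertices whose sides differ in size by $2^\ell$, and an $\mathbb F_2$-valued function $\Lambda$ on its matchings of size at most $d$, such that*

$$\Lambda(\emptyset)=1,\qquad \Lambda(M)=\sum_v\Lambda(M\cup\{uv\})\tag{6}$$

*whenever $|M|<d$ and $M$ does not cover $u$. The sum is over the uncovered vertices opposite $u$.*

*Proof.* For $\ell=0$, take one vertex. We pass from $d$ to $2d+1$.

The functions $X_M(\pi)=1[M\subseteq\pi]$ on the set of all matchings $\pi$ are linearly independent. Give $X_M$ degree $|M|$, and extend $\Lambda$ linearly to functions of degree at most $d$. Let $U_u(\pi)$ indicate that $\pi$ leaves $u$ uncovered. The second equation in (6) says

$$\Lambda(U_uF)=0\quad\text{whenever }\deg F<d.\tag{7}$$

Replace each vertex $u$ by $u_1,u_2,u_3$ on its own side and $u_0$ on the opposite side. This quadruples the size and doubles the difference between the sides. A *lift* of a matching $\pi$ is formed by these independent choices:

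- For each $uv\in\pi$, choose $i\in\{1,2,3\}$. Take the *inner* edges $u_0u_i,v_0v_i$ and the two *outer* edges $u_jv_j$ with $j\in\{1,2,3\}\setminus\{i\}$.
- For each uncovered $u$, choose $i\in\{1,2,3\}$ and take $u_0u_i$.

For a matching $M'$ in the new graph, let $F_{M'}(\pi)$ be the parity of the number of lifts containing $M'$. We claim that $\deg F_{M'}\le|M'|/2$.

The function is zero unless every edge of $M'$ is inner or outer and the outer edges lie over a matching $M$. In that case,

$$F_{M'}=c\,X_M\prod_{uv}(1+X_{\{uv\}}).$$

The product is over opposite vertices $u,v$, not covered by $M$, that carry inner edges of $M'$ with different indices. The constant $c$ is the product, over the edges of $M$, of the number of choices compatible with $M'$.

If the copies of the ends of an edge of $M$ meet only one edge of $M'$, there are two compatible choices and $c=0$. Otherwise, in each nonzero term of the expansion, every edge accounts for at least two edges of $M'$, and no edge of $M'$ is counted twice. This proves the claim.

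Define $\Lambda'(M')=\Lambda(F_{M'})$ for $|M'|\le2d+1$. The number of lifts is odd, so $\Lambda'(\emptyset)=1$. Let $|M'|\le2d$, and let $u_j$ be uncovered by $M'$. The function

$$F_{M'}+\sum_{v'}F_{M'\cup\{u_jv'\}}$$

is the parity of the number of lifts that contain $M'$ and leave $u_j$ uncovered.

There are no such lifts if $j=0$, or if $M'$ has an outer edge at a copy of $u$. Their number is even if $M'$ has no edge at a copy of $u$. In the remaining nonzero case, $M'$ has exactly one edge $e$ at the copies of $u$, and $e$ is inner. The function is then $U_uF_{M'\setminus\{e\}}$. Since $\deg F_{M'\setminus\{e\}}<d$, equation (7) proves (6) for $\Lambda'$. ∎

**Lemma 6.** *Let $\ell\ge2$, $q=2^{\ell+1}$ and $N=2\cdot4^\ell$. Some charge $\beta$ with $\sum_v\beta(v)\ne0$ admits a design of depth $2^\ell-1$.*

*Proof.* Partition $[N]$ into pairs $\sigma_u$, indexed by the vertices in Lemma 5. Choose a flag $o_u$ with footprint $\sigma_u$. Give it charge $+1$ if $u$ is on the larger side and $-1$ otherwise. All other charges are zero, so the total is $2^\ell\ne0$ in $Z$.

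For $u$ on the larger side and $v$ on the other, choose a unit flow $\varphi_{uv}$ from $o_u$ to $o_v$. Route it through nodes whose footprints lie in $\sigma_u\cup\sigma_v$.

Put $\bar T=\{u:\sigma_u\cap T\ne\emptyset\}$. Let $\mathcal M_T$ consist of the matchings that cover $\bar T$ and whose edges all meet $\bar T$. For $M\in\mathcal M_T$, the flow $\sum_{uv\in M}\varphi_{uv}$ restricts to some $x_M\in\Phi_T$. Define

$$\mu_T(x)=\sum_{M\in\mathcal M_T,\ x_M=x}\Lambda(M).$$

It suffices to check (2) for $U=T\cup\{p\}$. Deleting any edge that misses $\bar T$ maps $\mathcal M_U$ to $\mathcal M_T$. It does not change the flow on $E_T$. The fiber over $M$ is $\{M\}$ if $M$ covers $\bar U$. Otherwise it consists of all extensions of $M$ at the one uncovered vertex of $\bar U$. In both cases the fiber has total weight $\Lambda(M)$, by (6). ∎

### A.5 Proof of Theorem 1

Choose the least $\ell$ with $2^\ell>4k$, and take $q,N,\beta$ from Lemma 6. The graphs $A_0,A_\beta$ have $O(k^8)$ vertices. By Proposition 1, they are non-isomorphic and have multiplicity at most two.

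Put $w=k$ and $d=4k$. One point supports each vertex, so tuples of at most $k$ vertices, encoded as nested pairs, are local. Transport acts on them coordinatewise. We claim that

$$h^{(t)}_{\bar u}=h'^{(t)}_{x\bar u}\qquad(|T|\le3k,\ x\in\Phi_T,\ \bar u\in\mathcal H_T).$$

By extending to $T\cup S_{\bar u}$ and then restricting, it suffices at each stage to treat $T=S_{\bar u}$.

Transport preserves weights. Apply Lemma 2(3) to $\Omega$ in the formula $A^{i+1}(u,v)=\sum_lA^i(u,l)A(l,v)$. By induction, with the same reduction of $T$, transport preserves the entries of every power. It also gives a bijection between the diagonals, so the traces of all powers agree. The graphs are thus cospectral, and their projections are the same polynomials in their matrices. This proves the claim for $t=0$.

In an update, the multisets agree by the induction hypothesis and Lemma 2(3). The types agree by Lemma 3 with $I=\Omega^r$. Finally, Lemma 2(3) for $\Omega^k$ and $T=\emptyset$ shows that the multisets of final states agree. ∎

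### A.6 Proofs of Theorems 2 and 4

We first describe further automorphisms of $B_\beta$, for any $\beta$.

For $p\in[N]$, put $a_\sigma=[\sigma:\{p\}]$. The map $\alpha_p$ adds $a_\sigma$ to $s$ in every flag class of $\sigma$, and to every check coordinate $r_\sigma$. In the class of $\tau$, it subtracts $[\tau:\sigma]a_\sigma t$ from the coordinate of the spoke coming from $(\sigma,\tau)$. By (1), it preserves all classes.

For a four-element set $Q$, put $b_\tau=[Q:\tau]$. Let $f^\sigma$ have value $[\tau:\sigma]b_\tau$ on each spoke leaving a flag $(\sigma,\tau)$. These values sum to zero by (1). So $f^\sigma$ extends uniquely along the rails of $\sigma$ to a flow conserved at its flags. The map $\omega_Q$ adds $b_\tau$ to $t$ in the class of $\tau$. It sends $(s,z)$ to $(s,z+sf^\sigma)$ in the flag classes of $\sigma$, and it fixes check vertices.

Substitution shows that both maps preserve the links and the weights inside classes. The $\alpha_p$ commute with each other, as do the $\omega_Q$, and all of them commute with $K$. Comparing the two orders of composition gives

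$$\omega_Q\alpha_p=\eta_{p,Q}\,\alpha_p\omega_Q,\tag{8}$$

where $\eta_{p,Q}\in K$ is the circulation with spoke values $[Q:\tau][\tau:\sigma][\sigma:\{p\}]$.

This circulation is zero if $p\notin Q$. Otherwise, with rails contracted, it is a unit circulation around the *hexagon* of three pairs and three triples between $\{p\}$ and $Q$. Let $G$ be the group generated by $K$ and these maps. Its commutators lie in the central subgroup $K$, so the commutator is multiplicative in each argument.

**Lemma 7.** *$K_S$ is generated by the $\eta_{p,Q}$ with $p\in Q\subseteq[N]\setminus S$.*

*Proof.* Put $W=[N]\setminus S$. Contracting rails identifies $K_S$ with the circulations of the incidence graph of pairs and triples in $W$. For $|W|\le3$, this graph has no cycle. We proceed by induction on $|W|$.

Fix $p\in W$. The edges between $\sigma$ and $\sigma\cup\{p\}$, for $p\notin\sigma$, form a cut. The hexagon $\eta_{a,\{a,b,c,p\}}$ crosses it exactly at the edges indexed by $\{a,b\}$ and $\{a,c\}$. Any two pairs in $W\setminus\{p\}$ are joined by a chain of overlapping pairs. Subtracting hexagons therefore leaves at most one cut edge with nonzero flow. That flow is zero by conservation.

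What remains is a circulation on each side of the cut. The side avoiding $p$ is covered by induction. The other side is a subdivided complete graph. Its circulations are generated by its triangles, which are the hexagons $\eta_{p,Q}$. ∎

**Lemma 8 (Small orbits have small supports).** *If $H\le G$ has index at most $2^r$, then $K_S\le H$ for some $S$ with $|S|\le16r$.*

*Proof.* Let $S=\{p:\eta_{p,Q}\notin H\text{ for some }Q\}$. Lemma 7 gives $K_S\le H$. It remains to bound $|S|$.

Call a complex character $\chi$ of $K/(H\cap K)$ *active at $p$* if $\chi(\eta_{p,Q})\ne1$ for some $Q$. For each $p\in S$, the characters inactive at $p$ form a proper subgroup. By averaging, some $\chi$ is active at $|S|/2$ points or more.

Greedily choose active points $p_1,\dots,p_b$ and sets $Q_i\ni p_i$ such that

$$\chi(\eta_{p_i,Q_i})\ne1,\qquad p_j\notin Q_i\quad(j>i).$$

Each choice excludes at most four points, so we reach $b\ge|S|/8$.

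Consider the homomorphism

$$\theta:G\to\operatorname{Hom}(G,\mathbb C^\times),\qquad\theta(g)=\chi([\,\cdot\,,g]).$$

The $2^b$ products $\prod_{j\in J}\alpha_{p_j}$, for $J\subseteq[b]$, have distinct images. Indeed, let $i$ be the least index on which two subsets differ. By (8), their images differ at $\omega_{Q_i}$.

On the other hand, $[H,H]\le H\cap K$, so every member of $\theta(H)$ is trivial on $H$. There are at most $|G:H|$ such characters. Hence

$$2^b\le|\theta(G)|\le|G:H|\,|\theta(H)|\le2^{2r}.$$

Thus $|S|\le8b\le16r$. ∎

Suppose a program has cost at most $2^r$ on both $B_0$ and $B_\beta$. The objects counted in either run form a $G$-invariant set that is closed under taking elements. By Lemma 8, they are all local with $w=16r$. By Lemma 4, the outputs agree whenever

$$48rD\le d\le N/2,$$

provided the gates avoid characteristic two or a design of depth $d$ exists.

For Theorem 2, take $q=2$, any charge of total one, and $d=\lfloor N/2\rfloor$.

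For Theorem 4, write $m=2^{\ell+2}$ and take $q,N,\beta$ from Lemma 6. Then $2q=m$, the design has depth $d=m/4-1$, and $N^3q^3=O(m^9)$.

Proposition 1 gives non-isomorphism and the multiplicity bounds in both cases. ∎

### A.7 Proof of Theorem 3

Let $\Omega_1,\dots,\Omega_s$ be the stable EPNN classes. The rows $V_u$, for $u\in\Omega_a$, have the same absolute values and hence a common support $J_a$. Let $\epsilon_u\in\mathbb F_2^{J_a}$ record the signs of $V_u$. These vectors are distinct within a class, since $V$ is invertible.

By stability, the set $L_a=\{\epsilon_u+\epsilon_v:v\in\Omega_a\}$ does not depend on $u\in\Omega_a$. The sign vectors of the class are therefore invariant under translation by their differences. They form an affine space with direction $L_a$.

For $u\in\Omega_a$ and $v\in\Omega_b$, put

$$e_{uv}=\epsilon_u|_{J_a\cap J_b}+\epsilon_v|_{J_a\cap J_b}.$$

This records the signs of the nonzero $P_j(u,v)$. Given $a$ and $b$, it determines $V_u\odot V_v$ and hence $A(u,v)$.

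**Part 1.** Color $(u,v)$ by $V_u\odot V_v$ and the EPNN colors of $u,v$ after $n$ rounds. With injective updates, the states of $2$-LinEPNN determine this coloring. If two graphs are not separated, they are cospectral and these colorings are similar over $\mathbb F_2$, say by $M$.

The same colors occur in both graphs. So their classes correspond, with the same absolute values and the same $J_a,L_a$. Each translation of $\Omega_a$ by an element of $L_a$ is a color matrix. Thus $M$ maps $\mathbb F_2^{\Omega_a}$ to $\mathbb F_2^{\Omega'_a}$ and commutes with translations.

The sum of all translations is the all-ones matrix of the class. It does not annihilate the unit vector $\delta_u$, so $M\delta_u$ has odd support. The sum of the sign vectors in this support therefore belongs to a unique vertex $\psi(u)\in\Omega'_a$. We show that $\psi$ is an isomorphism.

Fix $u\in\Omega_a$ and $v\in\Omega_b$, and put $J=J_a\cap J_b$. Let $R$ be the matrix of the color of $(v,u)$. Then

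$$R\delta_u=\sum_{g\in L_b,\ g|_J=0}g\,\delta_v,\qquad\text{so}\qquad R'M\delta_u=\sum_{g\in L_b,\ g|_J=0}g\,M\delta_v.$$

For $z\in\mathbb F_2^J$, let $\nu_u(z)$ be the parity of the number of vertices in the support of $M\delta_u$ whose signs restrict to $z$. Define $\nu_v$ in the same way. Evaluating the last identity at a vertex of $\Omega'_b$ with restriction $z$ gives

$$\nu_u(z+e_{uv})=\nu_v(z).$$

If there is no such vertex, both sides vanish. This is because, by stability, every vertex of $\Omega'_a$ has an $R'$-neighbor in $\Omega'_b$.

Multiply by $z$ and sum over $z$. Since $\nu_u$ has total one, we get $e_{\psi(u)\psi(v)}=e_{uv}$. Hence $\psi$ preserves every $P_j$. It therefore preserves the identity matrix $\sum_jP_j$ and the weights $\sum_j\lambda_jP_j$, so it is an isomorphism.

**Part 2.** A linear system over $\mathbb F_2$ is *cyclic* if its variables are partitioned into linearly ordered blocks, and it contains consistent equations prescribing the difference of every two variables in a block. We use the theorem of [16] that CPT decides solvability of cyclic systems.

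CPT performs every polynomial-time computation on strings. By counting, it computes all $A^i(u,v)$ for $i\le n$, and their traces. These strings serve as names for the colors $V_u\odot V_v$. Polynomial-time arithmetic with real algebraic numbers recovers the signs of all $P_j(u,v)$ from them. Color refinement gives the classes in a canonical order. The program thus obtains all $J_a$, $L_a$ and $e_{uv}$ without choosing eigenvector signs.

A *transversal* consists of one vertex $o_a\in\Omega_a$ for each $a$. Suppose values $c_{ab}$ are prescribed for some of the $e_{o_ao_b}$. Introduce variables $\xi_u=(\xi_{u,j})_{j\in J_a}$ for $u\in\Omega_a$, and the equations

$$\begin{aligned}
&\xi_u\in L_a,\qquad \xi_u+\xi_v=e_{uv}&&(u,v\in\Omega_a),\\
&\xi_u|_{J_a\cap J_b}+\xi_v|_{J_a\cap J_b}=e_{uv}+c_{ab}&&(u\in\Omega_a,\ v\in\Omega_b,\ c_{ab}\text{ prescribed}).
\end{aligned}$$

Membership in $L_a$ is expressed by parity checks. The solutions of the first line are exactly the assignments $\xi_u=\epsilon_u+\epsilon_{o_a}$ given by transversals. The second line then says $e_{o_ao_b}=c_{ab}$. The system is cyclic, with blocks indexed by $(a,j)$. So CPT decides whether the prescription is realizable.

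Process the pairs $a<b$ in order. For each, take the least value $c_{ab}$ occurring on $\Omega_a\times\Omega_b$ that keeps the prescription realizable. Put $c_{aa}=0$ and $c_{ba}=c_{ab}$.

Any transversal realizing the final prescription names $u\in\Omega_a$ by $(a,\epsilon_u+\epsilon_{o_a})$. The vertices named $(a,g)$ and $(b,g')$ then have sign vector

$$c_{ab}+g|_{J_a\cap J_b}+g'|_{J_a\cap J_b}.$$

This does not depend on the transversal, and it determines their weight. The program outputs these weights on the ordered set $\{(a,g):g\in L_a\}$. The output is isomorphic to the input, and it is canonical because every step was choiceless. ∎
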